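# Spurious Solutions and Strong Stability in Polyhedral Approximations of Semidefinite and Lorentz Complementarity Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

When the closed convex set of a variational inequality with a continuously differentiable function $F$ is replaced by a nearby polyhedron, a strongly stable solution may split into many solutions. We determine the least number of solutions, integrated over constant perturbations of $F$, that a convergent sequence of polyhedra can achieve in the limit. It is the integral of the sum of the absolute values of the coefficients of $\det(JF\,V+t(I-V))$, where $V$ is the Jacobian of the projector onto the set. As an application, we exhibit linear Lorentz complementarity problems in dimension $2m+3$, uniquely solvable with a Lipschitz constant independent of $m$, for which every sufficiently close polyhedron produces more than $5^m/3$ solutions for some right-hand sides. At a local minimizer of a $C^2$ function on the semidefinite cone, we show that some approximating sequence of polyhedra is uniformly strongly stable if and only if the Hessian is positive definite on the matrices whose compression to the range of the gradient is zero.

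## 1 Introduction

Strong regularity, due to Robinson [11], and strong stability, due to Kojima [7], express that a solution stays locally unique and moves in a controlled way when the data are perturbed. For a variational inequality (VI) on a polyhedron, the matter is well understood. Robinson [12] showed that the normal map of an affine VI is a homeomorphism exactly when certain determinants, one for each face, have a common nonzero sign. Dontchev and Rockafellar [5] proved that strong regularity is equivalent to the Aubin property.

Pang, Sun, and Sun [9] carried the determinantal test over to complementarity problems (CPs) on the semidefinite cone and the Lorentz cone. Their linearized problem contains an additional operator that records the curvature of the cone. Sun [15] subsequently characterized the strongly regular local minimizers of nonlinear semidefinite programs. Recently, Ma and Sun [8] extended the theorem of Dontchev and Rockafellar to $C^2$-cone reducible sets.

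These results keep the underlying set fixed. In computation, however, a curved cone is often replaced by a polyhedral one, for instance in frictional contact [14] and in conic optimization [1]. The tests in [9] and [12] both involve the determinant of $JF\,V+I-V$, where $V$ is a Jacobian of the projector. On a polyhedron, $V$ has only the eigenvalues $0$ and $1$, whereas the formulas of [9] display eigenvalues strictly in between. Thus the first test is not simply a limit of the second, and the following question arises. *If a solution is strongly stable on the curved cone, can the polyhedra be chosen so that it remains a single solution? If not, how many spurious solutions must be accepted?*

**Counting solutions on polyhedra**

The closest earlier work known to us is that of Domokos, Lángi, and Szabó [4] on the static equilibria of finely discretized curves and surfaces. They found that such equilibria appear in flocks, whose typical sizes they expressed through the principal curvatures. In our terms this is the function $F(x)=-x$ in dimensions two and three. For that function, the sign of a solution is fixed by the dimension of its face, and the limiting mean count does not depend on the polyhedra. For a general $F$, one has to optimize over the polyhedra.

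Our main result, Theorem 4, performs this optimization for every closed convex set and every continuously differentiable $F$. Near a strongly stable solution, the least limiting mean number of solutions is the mean of
$$
\frac{|c_0|+\cdots+|c_n|}{|c_0+\cdots+c_n|},\qquad\text{where}\quad \det(JF\,V+t(I-V))=\sum_{k=0}^n c_kt^k .
$$
Spurious solutions can therefore be eliminated in the mean exactly when, almost everywhere, no two coefficients have opposite signs. The approximating polyhedra are not required to be cones.

We then ask when the polyhedral problems are themselves uniformly strongly stable. Proposition 9 characterizes the solutions with $F(x^*)\ne0$ for which this holds for *every* approximating sequence. Theorem 10 characterizes the local minimizers on the semidefinite cone for which it holds for *some* sequence. Theorem 11 gives Lorentz CPs with exponentially many unavoidable spurious solutions.

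Several of our tools come from other fields. The lower bound rests on the weak continuity of Jacobian determinants and is akin to the continuity of Federer's curvature measures [6]. The upper bound uses rank-one lamination, a standard device of the calculus of variations [2]. The two bounds meet because the directions of lamination can be taken to be real "trace vectors". Such vectors are tied to the differentiators of Davis [3], and Pereira [10] proved their existence over the complex field.

## 2 The VI and Its Polyhedral Approximations

We first fix the notation and define what it means for strong stability to survive an approximation. We then derive a lower bound on the number of solutions.

Throughout, $K\subseteq\Re^n$ is a nonempty closed convex set and $F:\Re^n\to\Re^n$ is continuously differentiable. For a nonempty closed convex set $C$, the VI $(C,F)$ asks for $x\in C$ with $(y-x)^TF(x)\ge0$ for all $y\in C$. Its normal map is
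$$
\mathbf F_C^{\rm nor}(z)\equiv F(\Pi_C(z))+z-\Pi_C(z),
$$
where $\Pi_C$ is the Euclidean projector. The solutions $x$ of the VI $(C,F-q)$ correspond one-to-one to the solutions of $\mathbf F_C^{\rm nor}(z)=q$, through $x=\Pi_C(z)$ and $z=x-F(x)+q$. We write $N_C(q;U)$ for the number of such $z$ in a set $U$.

Let $x^*$ solve the VI $(K,F)$ and put $z^*\equiv x^*-F(x^*)$. Following the characterization in [9, Theorem 3], we call $x^*$ *strongly stable* if there are an open ball $U$ centered at $z^*$ and a constant $c>0$ such that
$$
\|\mathbf F_K^{\rm nor}(z)-\mathbf F_K^{\rm nor}(z')\|\ge c\,\|z-z'\|,\qquad\forall\,z,z'\in U. \tag{1}
$$

We write $C_\nu\to C$ if $\Pi_{C_\nu}\to\Pi_C$ uniformly on bounded sets. This convergence is metrizable and agrees with the usual convergence of closed convex sets [13, Chapter 4]. Every nonempty closed convex set is a limit of polytopes contained in it.

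**Definition 1** A sequence of convex polyhedra $P_\nu\to K$ *preserves strong stability at $x^*$* if there are an open ball $U$ centered at $z^*$ and a constant $c>0$ such that (1) holds with $P_\nu$ in place of $K$ for all large $\nu$.

Passing to the limit shows that $x^*$ is then strongly stable. Since projectors are nonexpansive, the property is unaffected by perturbations of $F$ that vanish at $x^*$ and have a sufficiently small Lipschitz constant near $x^*$. In particular, let
$$
F_\varepsilon(x)\equiv F(x^*)+(JF(x^*)+\varepsilon I)(x-x^*). \tag{2}
$$
A sequence preserves strong stability for $F$ if and only if it does so for $F_0$. In that case it does so, on a common ball, for all $F_\varepsilon$ with $|\varepsilon|$ small.

The projector $\Pi_C$ is the nonexpansive gradient of a convex function. Hence it is differentiable almost everywhere, and its Jacobian is symmetric with eigenvalues in $[0,1]$.

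**Definition 2** At a point $z$ where $V\equiv J\Pi_C(z)$ exists, let
$$
p_C(z;t)\equiv\det\big[\,JF(\Pi_C(z))\,V+t\,(I-V)\,\big].
$$
We denote by $\|p_C(z;\cdot)\|_1$ the sum of the absolute values of the coefficients of this polynomial in $t$.

For a matrix $L$ and a subspace $T$, let $L_T:T\to T$ be the compression $\Pi_TL|_T$. A determinant on the zero space equals $1$, and positive definiteness does not presuppose symmetry. Let $L=JF(\Pi_C(z))$ and let $T$ be the range of $V$. The matrix in Definition 2 is block triangular with respect to $T\oplus T^\perp$, so
$$
p_C(z;t)=t^{\,n-\dim T}\,\det V_T\,\det(L_T+t\mathcal A),\qquad \mathcal A\equiv(V_T)^{-1}-I. \tag{3}
$$
Since $p_C(z;1)$ is the Jacobian determinant of the normal map, the area formula gives
$$
\int_{\Re^n}N_C(q;U)\,dq=\int_U|p_C(z;1)|\,dz \tag{4}
$$
for every bounded measurable set $U$.

By a *weight* we mean a bounded nonnegative measurable function $w$ with bounded support. Put
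$$
\mathcal N_w(C)\equiv\int w(z)\,|p_C(z;1)|\,dz,\qquad
\mathcal I_w(C)\equiv\int w(z)\,\|p_C(z;\cdot)\|_1\,dz .
$$

**Proposition 3** If the polyhedra $P_\nu$ converge to $K$, then $\liminf_\nu\mathcal N_w(P_\nu)\ge\mathcal I_w(K)$ for every weight $w$.

**Proof.** Almost everywhere, $J\Pi_{P_\nu}$ is the orthogonal projector onto the subspace parallel to a face of $P_\nu$. By (3), $p_{P_\nu}(z;\cdot)$ then has at most one nonzero coefficient. Hence $\mathcal N_w(P_\nu)=\mathcal I_w(P_\nu)$.

For fixed $t$, $p_{P_\nu}(\cdot\,;t)$ is the Jacobian determinant of the map $z\mapsto F(\Pi_{P_\nu}(z))+t(z-\Pi_{P_\nu}(z))$. On every ball, these maps are uniformly Lipschitz and converge uniformly to the corresponding map for $K$. Under these two conditions, Jacobian determinants converge weakly$^*$ in $L^\infty$; see [2, Chapter 8]. Using $n+1$ values of $t$, we deduce that each coefficient of $p_{P_\nu}$ converges weakly$^*$ to the corresponding coefficient of $p_K$. The weighted $L^1$ norm is lower semicontinuous under this convergence. Q.E.D.

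The proof also interprets the coefficients. The integral of the coefficient of $t^k$ is the limit of the integrated *signed* number of solutions on faces of codimension $k$.

## 3 The Least Number of Solutions

To attain the lower bound, almost all solutions on faces of a given dimension must locally have the same sign, for all dimensions at once. The following theorem says that this can always be arranged.

**Theorem 4** Let $K\subseteq\Re^n$ be nonempty, closed, and convex, and let $F$ be continuously differentiable. For every sequence of polyhedra $P_\nu\to K$ and every bounded measurable set $U$,
$$
\liminf_{\nu\to\infty}\int_{\Re^n}N_{P_\nu}(q;U)\,dq\ \ge\ \int_U\|p_K(z;\cdot)\|_1\,dz. \tag{5}
$$
Moreover, there is one sequence of polyhedra $P_\nu\to K$ such that, for every such $U$, the integrals on the left converge to the right-hand side.

The proof requires two lemmas. The first replaces the principal minors of each order by their mean, at the price of choosing the basis vectors adaptively. For $\sigma\in\{0,1\}^d$, write $|\sigma|\equiv\sum_i\sigma_i$.

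**Lemma 5** Let $M\in\Re^{d\times d}$ and write $\det(M+tI)=\sum_{k=0}^d\binom dk a_kt^{d-k}$. There exist orthonormal bases $e_1^\sigma,\dots,e_d^\sigma$ of $\Re^d$, indexed by $\sigma\in\{0,1\}^d$, such that

(a) $e_i^\sigma$ depends only on $\sigma_1,\dots,\sigma_{i-1}$;

(b) $\det M_{E_\sigma}=a_{|\sigma|}$, where $E_\sigma\equiv\operatorname{span}\{e_i^\sigma:\sigma_i=1\}$.

**Proof.** We use induction on $d$; the case $d=1$ is trivial. By the compactness of the orthogonal group, the matrices for which the assertion holds form a closed set. We may therefore assume that $M$ has distinct complex eigenvalues and that $a_1\ne0$.

The homogeneous polynomial $\Delta(e)\equiv\det[\,e,Me,\dots,M^{d-1}e\,]$ of degree $d$ is then not identically zero. Let $e$ maximize $|\Delta|$ on the unit sphere of $\Re^d$. If a real matrix $B$ commutes with $M$, then $\Delta(\exp(sB)e)=\exp(s\operatorname{tr}B)\,\Delta(e)$. By maximality,
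$$
\exp(s\operatorname{tr}B)\le\|\exp(sB)e\|^d,\qquad\forall\,s\in\Re,
$$
with equality at $s=0$. Differentiating at $s=0$ gives the trace vector property
$$
e^TBe=\tfrac1d\operatorname{tr}B. \tag{6}
$$
In particular, $e^TMe=a_1$.

Let $M'$ be the compression of $M$ to $e^\perp$. Let $M''$ be the Schur complement of the entry $e^TMe$, which also acts on $e^\perp$. Put $\chi(t)\equiv\det(M+tI)$. Applying (6) to $B=(M+tI)^{-1}$ and using Cramer's rule, we obtain
$$
\det(M'+tI)=\tfrac1d\,\chi'(t)=\sum_{k=0}^{d-1}\binom{d-1}k a_k\,t^{d-1-k}.
$$
Consequently,
$$
a_1\det(M''+tI)=\det\big(M+t(I-ee^T)\big)=\chi(t)-t\det(M'+tI)=\sum_{k=0}^{d-1}\binom{d-1}k a_{k+1}\,t^{d-1-k}.
$$
Thus the normalized coefficients of $M'$ are $a_k$, and those of $M''$ are $a_{k+1}/a_1$. For every subspace $E\subseteq e^\perp$,
$$
\det M_E=\det M'_E,\qquad\det M_{\Re e\oplus E}=a_1\det M''_E .
$$
Set $e_1^\sigma\equiv e$. Choose the remaining vectors by the induction hypothesis, applied to $M'$ if $\sigma_1=0$ and to $M''$ if $\sigma_1=1$. Q.E.D.

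The second lemma is a version of the standard fact that a quasiconvex envelope is rank-one convex [2]. We include the proof because the Hessians must remain in the cone $\mathcal S^d_{++}$ of symmetric positive definite matrices. For a continuous function $W:\mathcal S^d_{++}\to[0,\infty)$, define
$$
\overline W(Q)\equiv\inf\Big\{\int_{(0,1)^d}W(Q+\nabla^2\phi)\,dy\ :\ \phi\in C_c^\infty((0,1)^d),\ \ Q+\nabla^2\phi\succ0\Big\}.
$$
Clearly $\overline W\le W$.

**Lemma 6** Suppose that $Q=\theta Q_1+(1-\theta)Q_0$, where $0<\theta<1$, $Q_0,Q_1\in\mathcal S^d_{++}$, and $Q_1-Q_0$ has rank one. Then $\overline W(Q)\le\theta\,\overline W(Q_1)+(1-\theta)\,\overline W(Q_0)$.

**Proof.** Write $Q_i=Q+s_iaa^T$. The periodic function equal to $s_1$ on $(0,\theta)$ and to $s_0$ on $(\theta,1)$ has mean zero. A mollification of it is therefore $b''$ for a smooth periodic function $b$. Let $\zeta\in C_c^\infty((0,1)^d)$ take values in $[0,1]$, and set $\phi(y)\equiv j^{-2}\zeta(y)\,b(ja^Ty)$. Then
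$$
Q+\nabla^2\phi(y)=Q+\zeta(y)\,b''(ja^Ty)\,aa^T+O(1/j).
$$
For large $j$, these matrices lie in a prescribed compact neighborhood of the segment $[Q_0,Q_1]$ in $\mathcal S^d_{++}$.

Given $\eta>0$, take the mollification fine, $\zeta=1$ on most of the cube, and $j$ large. Then $Q+\nabla^2\phi$ equals $Q_1$ and $Q_0$ on two finite unions of disjoint open cubes, whose measures are within $\eta$ of $\theta$ and $1-\theta$. On each such cube $y_0+(0,r)^d$, add $r^2\phi_i((y-y_0)/r)$ to $\phi$, where $\phi_i$ is admissible for $Q_i$ and attains $\overline W(Q_i)$ within $\eta$. The resulting function is admissible for $Q$, and the complement of the cubes contributes $O(\eta)$ to its integral. Let $\eta\downarrow0$. Q.E.D.

**Proof of Theorem 4.** Inequality (5) follows from (4) and Proposition 3. For the second assertion we may assume $n\ge2$, since every closed interval is a polyhedron. After a translation we may also assume $0\in K$. Put $d\equiv n-1$.

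Fix a continuous weight $w$, and omit it from the notation. Define
$$
\mathcal N^*(C)\equiv\inf\big\{\liminf_\nu\mathcal N(P_\nu):P_\nu\text{ polyhedra},\ P_\nu\to C\big\},\qquad
\mathcal D(C)\equiv\int w\operatorname{tr}(V-V^2)\,dz,
$$
where $V=J\Pi_C$. By a diagonal argument, the infimum is attained and $\mathcal N^*$ is lower semicontinuous. Steps 1 to 4 show that $\mathcal N^*(K)\le\mathcal I(K)$.

*Step 1: passage to polyhedra.* Let $C$ be a compact convex set containing $0$. Take any polytopes $P_\nu\to C$ containing $0$, and put $V_\nu\equiv J\Pi_{P_\nu}$. Since $V_\nu^2=V_\nu$, the Frobenius norm satisfies
$$
\|V_\nu-V\|^2=\operatorname{tr}V_\nu-2\operatorname{tr}(V_\nu V)+\operatorname{tr}V^2 .
$$
As $V_\nu\to V$ weakly$^*$, it follows that $\int w\,\|V_\nu-V\|^2\to\mathcal D(C)$. The determinant is Lipschitz on bounded sets, and the projections of $z$ have norm at most $\|z\|$. By the Cauchy–Schwarz inequality, there is a constant $c_w$, depending only on $w$ and $F$, such that
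$$
\mathcal N^*(C)\le\mathcal N(C)+c_w\sqrt{\mathcal D(C)}\le\mathcal N(C)+\lambda\mathcal D(C)+\frac{c_w^2}{4\lambda},\qquad\forall\,\lambda>0. \tag{7}
$$

*Step 2: boundary integrals.* Let $C$ be a convex body with $0$ in its interior, whose gauge $\rho$ has a locally Lipschitz gradient away from $0$. We parametrize the boundary of $C$ over the $2n$ facets of the cube $[-1,1]^n$. Up to an orthogonal change of coordinates, a facet is $\{(y,1):y\in[-1,1]^d\}$. Put $g(y)\equiv\rho(y,1)$ and
$$
x\equiv\frac1g\begin{bmatrix}y\\1\end{bmatrix},\qquad
v\equiv\begin{bmatrix}\nabla g\\ g-y^T\nabla g\end{bmatrix},\qquad
A\equiv\frac1g\left(\begin{bmatrix}I\\0\end{bmatrix}-x\,\nabla g^T\right),\qquad
B\equiv\begin{bmatrix}I\\-y^T\end{bmatrix}.
$$
Here $x$ is a boundary point of $C$, and $v=\nabla\rho(x)$ is an outward normal. With $Q\equiv\nabla^2g(y)\succeq0$, which exists almost everywhere, direct calculation gives
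$$
J_yx=A,\qquad J_yv=BQ,\qquad x^Tv=1,\qquad A^Tv=0,\qquad A^TB=g^{-1}I .
$$
In particular, $[A,v]$ is nonsingular. Set $G\equiv A^TA$ and $M\equiv A^TJF(x)A$.

The map $z(y,t)\equiv x+tgv$, $t>0$, is injective and locally Lipschitz, and $\Pi_C(z(y,t))=x$. Up to a null set, the images for the different facets partition the exterior of $C$. The Jacobian of this map is $Jz=[A+tgBQ+tv\nabla g^T,\ gv]$. Therefore $A^TJz=[G+tQ,\ 0]$, and multiplication by $[A,v]^T$ shows that
$$
|\det Jz|=\omega\det(G+tQ),\qquad\omega\equiv g\,\|v\|^2/|\det[A,v]| .
$$
The chain rule gives $V\,Jz=[A,0]$ almost everywhere, so that $V=A(G+tQ)^{-1}A^T$. It follows from Sylvester's determinant identity that
$$
p_C(z;s)=\frac{s\det(M+stQ)}{\det(G+tQ)},\qquad
\operatorname{tr}(V-V^2)=\sum_{i=1}^d\frac{t\kappa_i}{(1+t\kappa_i)^2},
$$
where the $\kappa_i$ are the eigenvalues of $G^{-1}Q$.

The quantities $x,v,G,M,\omega$ are continuous functions of $\xi\equiv(y,g,\nabla g)$. Let $h(\xi,t)\equiv\omega\,w(x+tgv)$, which vanishes for large $t$, locally uniformly in $\xi$. Write $\det(M+tQ)=\sum_k b_kt^k$. The contributions of the facet to $\mathcal N(C)$, $\mathcal I(C)$, and $\mathcal D(C)$ are the integrals over $y$ of
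$$
\hat{\mathcal N}(\xi,Q)\equiv\int_0^\infty h\,|\det(M+tQ)|\,dt,\qquad
\hat{\mathcal I}(\xi,Q)\equiv\int_0^\infty h\sum_k|b_k|\,t^k\,dt,
$$
$$
\hat{\mathcal D}(\xi,Q)\equiv\int_0^\infty h\,\det(G+tQ)\sum_i\frac{t\kappa_i}{(1+t\kappa_i)^2}\,dt .
$$
These three functions are continuous for $g>0$ and $Q\succeq0$. The interior of $C$ contributes $\int_Cw\,|\det JF|$ to both $\mathcal N(C)$ and $\mathcal I(C)$, and nothing to $\mathcal D(C)$.

*Step 3: smooth bodies with positive curvature.* Fix $\lambda>0$ and let $W_\xi\equiv\hat{\mathcal N}(\xi,\cdot)+\lambda\hat{\mathcal D}(\xi,\cdot)$. We claim that
$$
\overline{W_\xi}(Q)\le\hat{\mathcal I}(\xi,Q),\qquad\forall\,Q\succ0. \tag{8}
$$
Write $Q=SS^T$ and apply Lemma 5 to $S^{-1}MS^{-T}$. For $0<\delta<1$ and $0\le j\le d$, define the positive definite matrices
$$
Q_{\sigma,j}\equiv S\Big[I+\sum_{i\le j}(\delta^{2\sigma_i-1}-1)\,e_i^\sigma(e_i^\sigma)^T\Big]S^T .
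$$
By Lemma 5(a), $Q_{\sigma,j}$ depends only on $\sigma_1,\dots,\sigma_j$. For $j<d$, its two successors, with $\sigma_{j+1}=1$ and $\sigma_{j+1}=0$, differ by a matrix of rank one. It is their convex combination with the weights $1/(1+\delta)$ and $\delta/(1+\delta)$. Repeated use of Lemma 6 yields
$$
\overline{W_\xi}(Q)\le\sum_\sigma\theta_\sigma W_\xi(Q_{\sigma,d}),\qquad\theta_\sigma\equiv\frac{\delta^{\,d-|\sigma|}}{(1+\delta)^d}. \tag{9}
$$

Express $S^{-1}(M+tQ_{\sigma,d})S^{-T}$ in the basis $e^\sigma$, and multiply by $\delta$ each row with $\sigma_i=0$. As $\delta\downarrow0$, these rows tend to $t$ times the corresponding unit rows. By Lemma 5(b),
$$
\theta_\sigma\det(M+tQ_{\sigma,d})\to(\det Q)\,a_{|\sigma|}\,t^{d-|\sigma|},
$$
uniformly for bounded $t$. Since $b_{d-k}=(\det Q)\binom dka_k$, we obtain $\sum_\sigma\theta_\sigma\hat{\mathcal N}(\xi,Q_{\sigma,d})\to\hat{\mathcal I}(\xi,Q)$.

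The same row scaling shows that $\theta_\sigma\det(G+tQ_{\sigma,d})$ stays bounded for bounded $t$. By the min-max principle, each eigenvalue of $G^{-1}Q_{\sigma,d}$ is of order $\delta$ or $1/\delta$. Dominated convergence gives $\theta_\sigma\hat{\mathcal D}(\xi,Q_{\sigma,d})\to0$. Thus (9) implies (8).

Now suppose that the gauge of $C$ is $C^2$ away from $0$ and that $\nabla^2g\succ0$ on every closed facet. Fix a facet and $\varepsilon>0$. The pairs $(\xi(y),\nabla^2g(y))$ form a compact set. For each pair $(\xi_0,Q_0)$ in it, (8) provides an admissible $\phi$ with
$$
\int W_{\xi_0}(Q_0+\nabla^2\phi)\le\hat{\mathcal I}(\xi_0,Q_0)+\varepsilon .
$$
For all $(\xi,Q)$ in some neighborhood of $(\xi_0,Q_0)$ we have, pointwise on $(0,1)^d$,
$$
Q+\nabla^2\phi\succ0,\qquad W_\xi(Q+\nabla^2\phi)\le W_{\xi_0}(Q_0+\nabla^2\phi)+\varepsilon,\qquad\hat{\mathcal I}(\xi_0,Q_0)\le\hat{\mathcal I}(\xi,Q)+\varepsilon .
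$$
Select a finite cover by such neighborhoods, and divide the facet into cubes $y_0+(0,r)^d$. For small $r$, the pairs belonging to any one cube lie in one of the neighborhoods, with a margin independent of $r$. On that cube, add $r^2\phi((y-y_0)/r)$ to $g$, using the corresponding $\phi$.

The resulting function $g_r$ differs from $g$ by $O(r)$ in the $C^1$ norm and agrees with $g$ near the boundary of the facet. For small $r$, its Hessian is positive definite and, with $\xi_r\equiv(y,g_r,\nabla g_r)$,
$$
\int W_{\xi_r}(\nabla^2g_r)\,dy\le\int\big(\hat{\mathcal I}(\xi,\nabla^2g)+3\varepsilon\big)\,dy .
$$
Do this on every facet and extend by homogeneity. Away from $0$, the extension is positive and $C^2$ with a positive semidefinite Hessian. It is convex on segments avoiding $0$, and hence everywhere by continuity. It is thus the gauge of a convex body $C_r$, and $C_r\to C$ as $r\downarrow0$. By Step 2,
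$$
\limsup_{r\downarrow0}\,[\,\mathcal N(C_r)+\lambda\mathcal D(C_r)\,]\le\mathcal I(C)+3n2^n\varepsilon .
$$
Apply (7) to $C_r$ and use the lower semicontinuity of $\mathcal N^*$. Letting $\varepsilon\downarrow0$ and $\lambda\to\infty$, we conclude that $\mathcal N^*(C)\le\mathcal I(C)$.

*Step 4: general sets.* The inequality $\mathcal N^*\le\mathcal I$ passes from sets $C_j$ to their limit $C$ whenever $\mathcal I(C_j)\to\mathcal I(C)$. We use this three times.

First let $C$ be as in Step 2, with gauge $\rho$. Define
$$
\rho_j(u)\equiv\int_{SO(n)}\rho(Ru)\,\psi_j(R)\,dR+\|u\|/j,
$$
where $\psi_j$ is a smooth nonnegative approximate identity on the rotation group. These are gauges of bodies $C_j$ of the kind treated in Step 3. On annuli, $\rho_j\to\rho$ in $C^1$, and the Hessians are uniformly bounded and converge in $L^1$. By homogeneity the same holds on the facets. Step 2 gives $\mathcal I(C_j)\to\mathcal I(C)$.

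Next let $K$ be compact, and let $C_\varepsilon$ be its closed $\varepsilon$-neighborhood. The unit normal of $C_\varepsilon$ at a boundary point $x$ is the Lipschitz function $(x-\Pi_K(x))/\varepsilon$, so $C_\varepsilon$ is as in Step 2. For $z\notin C_\varepsilon$,
$$
\Pi_{C_\varepsilon}(z)=\Pi_K(z)+\varepsilon\,\frac{z-\Pi_K(z)}{\|z-\Pi_K(z)\|}.
$$
In the interior of $K$ both projectors are the identity. Hence $J\Pi_{C_\varepsilon}\to J\Pi_K$ almost everywhere, and $\mathcal I(C_\varepsilon)\to\mathcal I(K)$.

Finally, an unbounded $K$ and its intersection with a closed ball centered at $0$ have the same projector on that ball. This proves $\mathcal N^*(K)\le\mathcal I(K)$ in general.

*Step 5: one sequence for all $U$.* We have found, for every continuous weight $w$, polyhedra $P_\nu\to K$ with $\mathcal N_w(P_\nu)\to\mathcal I_w(K)$. If $1_U\le w$, then Proposition 3, applied to $1_U$ and to $w-1_U$, shows that $\mathcal N_{1_U}(P_\nu)\to\mathcal I_{1_U}(K)$. A diagonal argument gives one sequence with this property for all balls of integer radius about $0$. The same subtraction extends the property to all bounded measurable sets. Q.E.D.

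We now specialize to a strongly stable solution. On a ball $U$ where (1) holds, $p_K(z;1)\ne0$ wherever it is defined, and we may set
$$
\mu(z)\equiv\frac{\|p_K(z;\cdot)\|_1}{|p_K(z;1)|}\ \ge\ 1 .
$$
Equality holds if and only if $p_K(z;\cdot)$ has no two coefficients of opposite signs.

**Corollary 7** Let (1) hold on the open ball $U$, and let $z(\cdot)$ be the inverse of $\mathbf F_K^{\rm nor}|_U$. Let $\mathcal Q$ be an open ball whose closure lies in $\mathbf F_K^{\rm nor}(U)$. Then, with the minimum taken over all sequences of polyhedra,
$$
\min_{P_\nu\to K}\ \liminf_{\nu\to\infty}\int_{\mathcal Q}N_{P_\nu}(q;U)\,dq=\int_{\mathcal Q}\mu(z(q))\,dq. \tag{10}
$$
Moreover, the following two statements hold.

(a) If $\mu=1$ almost everywhere on $U$, then along the optimal sequence of Theorem 4, $N_{P_\nu}(q;U)=1$ outside a subset of $\mathcal Q$ whose measure tends to zero.

(b) If some sequence preserves strong stability with the ball $U$, then $\mu=1$ almost everywhere on $U$.

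**Proof.** Let $U_\nu\equiv U\cap(\mathbf F^{\rm nor}_{P_\nu})^{-1}(\mathcal Q)$. By (4), the integral on the left of (10) equals $\int_{U_\nu}|p_{P_\nu}(z;1)|\,dz$. The indicator of $U_\nu$ converges to that of $z(\mathcal Q)$ outside the null set $z(\partial\mathcal Q)$, and the integrands are uniformly bounded. Theorem 4 for the set $z(\mathcal Q)$ and a change of variables give (10).

For large $\nu$, the degree of $\mathbf F^{\rm nor}_{P_\nu}$ on $U$ at every $q\in\mathcal Q$ equals that of $\mathbf F_K^{\rm nor}$, which is $\pm1$. Hence $N_{P_\nu}(q;U)\ge1$, and (a) follows. In (b) we have $N_{P_\nu}(q;U)\le1$ for large $\nu$, and we apply (10) to every admissible ball $\mathcal Q$. Q.E.D.

**Preservation by every sequence**

Corollary 7(b) is a necessary condition for preservation. The next lemma supplies a sufficient one.

**Lemma 8** Suppose that $JF(x^*)$ is positive definite on a subspace $T$. There is $\varepsilon>0$ such that a sequence of polyhedra $P_\nu\to K$ preserves strong stability at $x^*$ whenever, on some ball $U$ centered at $z^*$ and for all large $\nu$,
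$$
\operatorname{dist}\big(\Pi_{P_\nu}(z)-\Pi_{P_\nu}(z'),\,T\big)\le\varepsilon\,\|z-z'\|,\qquad\forall\,z,z'\in U. \tag{11}
$$

**Proof.** Let $L\equiv JF(x^*)$. Let $\Gamma_\varepsilon$ be the compact set of pairs $(a,b)$ with $\|a+b\|=1$, $a^Tb\ge0$, and $\operatorname{dist}(a,T)\le\varepsilon$. If $La+b=0$ for a pair in $\Gamma_0$, then $a^TLa\le0$, which forces $a=b=0$, a contradiction. By compactness, $\|La+b\|\ge c>0$ on $\Gamma_\varepsilon$ for some $\varepsilon>0$.

For distinct $z,z'\in U$, take $a\equiv(\Pi_{P_\nu}(z)-\Pi_{P_\nu}(z'))/\|z-z'\|$ and $b\equiv(z-z')/\|z-z'\|-a$. By (11) and the monotonicity of the normal cone map, $(a,b)\in\Gamma_\varepsilon$. This proves preservation for the linearization $F_0$ in (2), and hence for $F$. Q.E.D.

**Proposition 9** Let $x^*$ solve the VI $(K,F)$, with $F(x^*)\ne0$. Every sequence of polyhedra converging to $K$ preserves strong stability at $x^*$ if and only if $JF(x^*)$ is positive definite on $F(x^*)^\perp$.

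**Proof.** Put $u\equiv-F(x^*)$. For sufficiency, note that $J\Pi_{P_\nu}(z)(z-\Pi_{P_\nu}(z))=0$ almost everywhere. For $z$ in a small ball about $z^*$ and large $\nu$, the vector $z-\Pi_{P_\nu}(z)$ is within $\varepsilon\|u\|$ of $u$. Hence the gradient of $z\mapsto u^T\Pi_{P_\nu}(z)$ has norm at most $\varepsilon\|u\|$ there. This is (11) with $T=u^\perp$.

For necessity, let $v\perp u$ be a unit vector, and let $P'_\nu\subseteq K$ be polytopes converging to $K$. Let $P_\nu$ be the convex hull of $P'_\nu$ and the two points $x^*+(u\pm v)/\nu$. Then $P_\nu\to K$, and the segment joining these points is the face of $P_\nu$ exposed by $u$. For large $\nu$, any given ball about $z^*$ contains an open set projecting into the relative interior of this edge, and another projecting onto an endpoint. On these sets the normal map of $(P_\nu,F_0)$ is affine, with determinants $v^TJF(x^*)v$ and $1$. An injective continuous map on a ball has constant orientation, so $v^TJF(x^*)v>0$. Q.E.D.

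## 4 Semidefinite and Lorentz CPs

We apply the preceding results first to the semidefinite cone and then to the Lorentz cone.

### 4.1 The semidefinite CP

Let $K=\mathcal S^n_+$ in the space $\mathcal S^n$ of symmetric matrices with the Frobenius inner product $\bullet$. Let $X^*$ solve the CP and put $Z^*\equiv X^*-F(X^*)$. After an orthogonal change of basis, $Z^*$ is diagonal. Let $\alpha,\beta,\gamma$ index its positive, zero, and negative diagonal entries.

The projector is continuously differentiable on the nonsingular matrices. At a nonsingular $Z=\operatorname{diag}(\lambda_i)$, its Jacobian multiplies the $(i,j)$ entry of its argument by $(\max\{\lambda_i,0\}+\max\{\lambda_j,0\})/(|\lambda_i|+|\lambda_j|)$; see [9, Proposition 9]. The operator $\mathcal A$ in (3) therefore multiplies the entries with $\lambda_i>0>\lambda_j$ by $|\lambda_j|/\lambda_i$, and annihilates those with $\lambda_i,\lambda_j>0$. This is the curvature operator $\mathcal A_Z$ of [9, Section 5.1].

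In particular, suppose that $X^*$ is strongly stable and $\beta=\emptyset$. The critical cone $\mathcal C$ is then a subspace. By Corollary 7, the least limiting mean number of solutions over a shrinking ball of perturbations tends to
$$
\mu(Z^*)=\frac{\big\|\,t\mapsto\det\big(JF(X^*)+t\mathcal A_{Z^*}\big)_{\mathcal C}\,\big\|_1}{\big|\det\big(JF(X^*)+\mathcal A_{Z^*}\big)_{\mathcal C}\big|}.
$$
The denominator is the determinant that decides strong stability in [9].

The next theorem concerns exact preservation and allows $\beta\ne\emptyset$. For an index set $\alpha'$, let $\mathcal R(\alpha')$ consist of the symmetric matrices supported on $\alpha'\times\alpha'$.

**Theorem 10** Let $L\equiv JF(X^*)$ and $\mathcal T\equiv\{H\in\mathcal S^n:H_{\gamma\gamma}=0\}$. Consider the following two statements:

(a) $L$ is positive definite on $\mathcal T$;

(b) some sequence of polyhedra converging to $\mathcal S^n_+$ preserves strong stability at $X^*$.

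Then (a) implies (b). The two statements are equivalent if $L$ is self-adjoint and is positive semidefinite on $\mathcal R(\alpha)$. This is the case when $F=\nabla f$ and $X^*$ is a local minimizer of the $C^2$ function $f$ on $\mathcal S^n_+$.

**Proof.** (a) $\Rightarrow$ (b). Take $\varepsilon$ from Lemma 8 for $T=\mathcal T$. If $\gamma=\emptyset$, then (11) is trivial. Otherwise, list the indices in $\bar\gamma\equiv\alpha\cup\beta$ first. Choose a basis $\{M_j\}$ of $\mathcal S^{|\gamma|}$ consisting of positive definite matrices whose sum is $F(X^*)_{\gamma\gamma}\succ0$. For $R\in\Re^{|\gamma|\times|\bar\gamma|}$, put $Y_j(R)\equiv[R\ \ I]^TM_j[R\ \ I]$. For a small $\eta>0$, let $\hat K\supseteq\mathcal S^n_+$ be the cone defined by
$$
Y_j(R)\bullet X\ge0\quad(\text{all }j,\ \|R\|\le\eta),\qquad v^TX_{\bar\gamma\bar\gamma}\,v\ge0\quad(\text{all }v).
$$

Let $Z$ be near $Z^*$ and put $Y\equiv\Pi_{\mathcal S^n_+}(Z)-Z\succeq0$. Then $Y_{\gamma\gamma}=\sum_j y_jM_j$ with all $y_j>0$, and $R\equiv Y_{\gamma\gamma}^{-1}Y_{\gamma\bar\gamma}$ has norm at most $\eta$. The matrix $Y-\sum_jy_jY_j(R)$ is a positive semidefinite Schur complement supported on $\bar\gamma\times\bar\gamma$. Hence $Y$ belongs to the dual cone of $\hat K$. It follows that $\Pi_{\hat K}=\Pi_{\mathcal S^n_+}$ on the closure of a small ball $U$ about $Z^*$.

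Restrict $R$ and $v$ to increasing finite sets with dense unions. This gives polyhedral cones $\hat P_k$ decreasing to $\hat K$. Let $Z\in U$ and $X\equiv\Pi_{\hat P_k}(Z)$. The matrix $X-Z$ is a nonnegative combination of the constraint matrices active at $X$. For large $k$, uniformly in $Z$, its $\gamma\gamma$ block has positive coordinates in the basis $\{M_j\}$. Therefore, for every $j$, some constraint $Y_j(R)\bullet X\ge0$ is active; that is,
$$
M_j\bullet X_{\gamma\gamma}=\max_R\,\big(Y_j(0)-Y_j(R)\big)\bullet X ,
$$
where $R$ runs over the chosen finite set. The right-hand side has Lipschitz constant $O(\eta)$ in $X$, uniformly in $k$. Thus $\hat P_k$ satisfies (11) if $\eta$ was chosen small enough.

It remains to obtain convergence to $\mathcal S^n_+$. Let $\{N_i\}$ be dense among the positive semidefinite matrices of unit norm, and let $O_\nu\equiv\{X:N_i\bullet X\ge-1/\nu,\ i\le\nu\}$. These polyhedra decrease to $\mathcal S^n_+$ and contain it in their interiors. Choose $k(\nu)\ge\nu$ so large that $\Pi_{\hat P_{k(\nu)}}(U)\subseteq O_\nu$. Then $P_\nu\equiv\hat P_{k(\nu)}\cap O_\nu$ converges to $\mathcal S^n_+$ and has the same projector on $U$ as $\hat P_{k(\nu)}$. Lemma 8 gives (b).

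(b) $\Rightarrow$ (a), under the additional hypotheses. There are a ball $U$ and $\varepsilon_0>0$ such that preservation holds on $U$ for each function $F_\varepsilon$ in (2) with $|\varepsilon|\le\varepsilon_0$. For $\alpha\subseteq\alpha'\subseteq\alpha\cup\beta$, choose a nonsingular diagonal $Z\in U$ whose positive entries are indexed by $\alpha'$. Let $\mathcal T(\alpha')$ be the range of $J\Pi_{\mathcal S^n_+}(Z)$. It consists of the matrices that vanish on the principal block complementary to $\alpha'$. On this space, $\mathcal A_Z$ is positive semidefinite with kernel $\mathcal R(\alpha')$.

By Corollary 7(b) and continuity, the polynomial of $F_\varepsilon$ at $Z$ has no coefficients of opposite signs. It is nonzero at $t=1$, so it has no positive root. By (3), the self-adjoint operators
$$
(L+\varepsilon I+t\mathcal A_Z)_{\mathcal T(\alpha')},\qquad|\varepsilon|\le\varepsilon_0,\quad t>0, \tag{12}
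$$
are nonsingular. They therefore have a common number $m(\alpha')$ of negative eigenvalues. We record three facts about this number.

First, its parity does not depend on $\alpha'$, because the normal map of $F_0$ has constant orientation on $U$. Second, if $L$ is positive semidefinite on a subspace of codimension $j$ in $\mathcal R(\alpha')$, then $m(\alpha')\le j$. Indeed, for $\varepsilon=\varepsilon_0$ and large $t$, (12) is positive definite on the sum of that subspace and the range of $\mathcal A_Z$. Third, if $m(\alpha')=0$, then $L$ is positive definite on $\mathcal T(\alpha')$, as we see by taking $\varepsilon=-\varepsilon_0$ and $t\downarrow0$.

By hypothesis and the second fact, $m(\alpha)=0$. Suppose that $m(\alpha')=0$ and that $\alpha''$ has one more index from $\beta$. Then $L$ is positive definite on $\mathcal T(\alpha')\cap\mathcal R(\alpha'')$, which has codimension one in $\mathcal R(\alpha'')$. Hence $m(\alpha'')\le1$, and parity gives $m(\alpha'')=0$. By induction, $L$ is positive definite on $\mathcal T(\alpha\cup\beta)=\mathcal T$.

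Finally, for $H\in\mathcal R(\alpha)$ the matrices $X^*\pm sH$ are feasible for small $s$. At a local minimizer this yields $H\bullet LH\ge0$. Q.E.D.

At a local minimizer with nonzero gradient, we thus have three tests. The first is due to Sun [15].

| Property | Operator that must be positive definite | Subspace |
|---|---|---|
| $X^*$ is strongly stable | $L+\mathcal A_{Z^*}$ | $H_{\gamma\gamma}=0,\ H_{\beta\gamma}=0$ |
| Some sequence preserves this | $L$ | $H_{\gamma\gamma}=0$ |
| Every sequence preserves this | $L$ | $F(X^*)\bullet H=0$ |

The tests already differ for $n=2$ and $X^*=0$. The function $X_{22}+X_{11}^2-X_{12}^2$ passes the first and fails the second, although $\mathcal A_{Z^*}=0$. The function $\operatorname{tr}X$ passes the second and fails the third.

### 4.2 The Lorentz CP

Let $\mathcal K^n\equiv\{(x,\tau)\in\Re^n\times\Re:\|x\|\le\tau\}$. Its projector is differentiable exactly on three open regions. The Jacobian is $I$ in the interior of $\mathcal K^n$ and $0$ in the interior of $-\mathcal K^n$. At $z=(x,\tau)$ with $|\tau|<\|x\|$, put
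$$
u\equiv x/\|x\|,\qquad\kappa\equiv(\|x\|-\tau)/(\|x\|+\tau).
$$
There the Jacobian has the eigenvalue $1$ on $(u,1)$, the eigenvalue $0$ on $(u,-1)$, and the eigenvalue $1/(1+\kappa)$ on $u^\perp\times\{0\}$. In (3), $\mathcal A$ is thus $\kappa$ times the projector onto the last of these spaces.

The following theorem shows that global strong stability with a fixed modulus places no bound on the number of unavoidable solutions.

**Theorem 11** Let $m\ge1$ and $n=2m+2$. Let $\Omega\in\Re^{n\times n}$ be orthogonal and skew-symmetric, and define $F(x,\tau)\equiv(\Omega x-x,\ \tfrac32\tau)$.

(a) For every $q$, the CP $(\mathcal K^n,F-q)$ has a unique solution. It is Lipschitz continuous in $q$, with a constant independent of $m$.

(b) There is a ball $\mathcal Q$ such that, for every sequence of polyhedra $P_\nu\to\mathcal K^n$ and all large $\nu$, the mean over $q\in\mathcal Q$ of the number of solutions of the VI $(P_\nu,F-q)$ exceeds $5^m/3$.

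**Proof.** Embed $F$ in the family $L^r\equiv\operatorname{diag}(\Omega-rI,\ r+\frac12)$, $r\in[-\frac14,1]$, so that $F=L^1$. At a point with $|\tau|<\|x\|$, the space $T$ in (3) is the orthogonal sum of the span of $(u,1)/\sqrt2$, the span of $(\Omega u,0)$, and an $\Omega$-invariant space of dimension $2m$. On the first two summands, $L^r_T+t\mathcal A$ has the matrix
$$
\begin{bmatrix}1/4&-1/\sqrt2\\1/\sqrt2&\kappa t-r\end{bmatrix}.
$$
On the third it equals $\Omega+(\kappa t-r)I$. Hence the polynomial of $L^r$ is
$$
p(z;t)=\frac{t\,(\kappa t+2-r)\,\big((\kappa t-r)^2+1\big)^m}{4\,(1+\kappa)^{2m+1}}. \tag{13}
$$

At $t=1$, this is bounded below by a positive constant, uniformly in $\kappa>0$ and $r$. On the other two regions, the Jacobian determinant of the normal map equals $(r+\frac12)(1+r^2)^{m+1}$ and $1$. Thus the Jacobians on the three regions have uniformly bounded inverses. The normal map is positively homogeneous, so Euler's identity and continuity show that it vanishes only at the origin. Its index there is consequently independent of $r$. The index equals $1$, because $L^{-1/4}$ is positive definite.

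The normal map is semismooth. By [9, Proposition 7 and Lemma 14], its B-subdifferential at the origin consists of limits of the Jacobians just considered. By [9, Theorem 6], a semismooth map is a locally Lipschitz homeomorphism near an isolated zero of index one if all matrices in its B-subdifferential there have positive determinants. Homogeneity extends (1) to the whole space. The range of the normal map is then both open and closed, so the map is onto.

Any two points lie in $E\times\Re$ for some four-dimensional $\Omega$-invariant subspace $E$. The normal map leaves this space invariant, and its restriction is orthogonally equivalent to the normal map for $m=1$. The constant in (1) can therefore be chosen independent of $m$. This proves (a).

For (b), take $r=1$ and $z^\circ\equiv(3u,-1)$ for a unit vector $u$, so that $\kappa=2$. By (13), $p(z^\circ;t)$ is a positive multiple of $t(2t+1)(4t^2-4t+2)^m$. The coefficients of $t$ and $t^{2m+2}$ are both positive, so $\|p(z^\circ;\cdot)\|_1>|p(z^\circ;-1)|$. Thus
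$$
\mu(z^\circ)>\frac{10^m}{3\cdot2^m}=\frac{5^m}3 .
$$
Since $\mu$ is continuous near $z^\circ$, assertion (b) follows from Corollary 7, with $U$ a ball about the origin containing $z^\circ$ and $\mathcal Q$ a small ball about $\mathbf F^{\rm nor}_{\mathcal K^n}(z^\circ)$. Q.E.D.

## 5 Conclusion

The determinant that governs strong stability on a curved cone is the value at $t=1$ of a polynomial, and polyhedral approximation sees each coefficient of this polynomial separately. The sum of their absolute values gives the least limiting number of solutions, in the integrated sense, for every closed convex set and every continuously differentiable function. At local minimizers on the semidefinite cone, we have also determined when strong stability itself can be preserved.

Two questions are left open. We have not shown that the optimal polyhedra in Theorem 4 can be taken to be cones when $K$ is a cone, although the lower bounds apply to polyhedral cones as a special case. For a general nonsymmetric Jacobian, the sign condition of Corollary 7 is necessary for preservation and sufficient for uniqueness in the mean, but we do not know an exact criterion for the existence of a preserving sequence.
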